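# Fast-Rate PAC-Bayesian Risk Certificates for Arbitrary Batch Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised objectives such as SimCLR, Barlow Twins and VICReg are computed on batches and do not split into independent terms. General risk certificates for such losses either use McDiarmid's inequality, which multiplies $n^{-1/2}$ by a worst-case constant, or treat each batch as one observation, which divides the sample size $n$ by the batch size $m$. Van Elst and Ghoshdastidar asked whether McDiarmid's inequality can be combined with the tighter kl and Catoni bounds. We answer this question for all losses with bounded differences.

The direct combination is false. A fast rate does hold once the empirical mean is replaced by an exponential mean over reshuffled batches, and the worst-case constant then enters only at order $\mathrm{KL}/(n-m)$. In particular, McDiarmid's bound holds, up to a remainder of this order, with the differences *observed on the data*. The proof rests on a reverse hypercontractive inequality for subsampling. We also determine the asymptotically optimal constant, the number of samples beyond one batch that a fast rate requires, and the order of the exponent in the number of loss evaluations. For losses that increase with the batch, we give a certificate without reshuffling that interpolates between McDiarmid's inequality and the kl bound.

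## 1 Introduction

Many objectives in representation learning couple the examples in a batch. SimCLR [2] reuses each example as a negative for the others, while Barlow Twins [3] and VICReg [4] penalize statistics of the whole batch. The population risk is then the expected value of a nonlinear function of $m$ examples. A risk certificate is an upper confidence bound on this risk, computed from $n$ examples.

For ordinary averages, good certificates adapt to the data. Hoeffding's inequality charges the worst-case range of the loss at order $n^{-1/2}$. The PAC-Bayes-kl bound [5], Catoni's bound [6] and empirical Bernstein bounds [7] replace this charge by a data-dependent term and a remainder of order $1/n$.

For batch losses, the counterpart of Hoeffding's inequality is McDiarmid's [8]. Van Elst and Ghoshdastidar [1] show that replacing one example changes the SimCLR loss of a batch by at most $C/m$, for an explicit $C$. They obtain a gap of order $C\sqrt{K/n}$, where $K$ collects the KL and confidence terms. At temperature $0.2$ and $m=250$, their constant exceeds $1100$, and this certificate is $43.8$ for a test loss of $2.7$. Their second certificate exploits the form of the SimCLR denominator and contains a correction that does not vanish as $n$ grows. They ask whether McDiarmid's inequality can be built into the kl or Catoni bounds, and they point to other batch losses as further targets. Other analyses of dependent contrastive samples [9, 10, 11] also concern particular losses or sampling schemes.

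Existing general tools do not settle this question (Table 1). Blocking and chromatic arguments [12, 13, 14] have remainders of order $mK/n$. Efron–Stein PAC-Bayes bounds [15] involve expectations under the unknown distribution. The empirical Bernstein inequality of Maurer and Pontil [16] needs small *second* differences, and with bounded differences alone its remainder is of order $CmK/n$. Self-bounding inequalities [17] need a structural assumption, and the recent extension of McDiarmid's inequality in [18] addresses unbounded differences. The general bootstrap guarantees of [19] are asymptotic and assume smooth approximability.

| Method | Requirement beyond bounded differences | Certificate when all observed losses vanish |
|---|---|---|
| McDiarmid [1, 8] | none | $C\sqrt{K/n}$ |
| Independent blocks [12, 13, 14] | none | $\text{range}\cdot mK/n$ |
| Efron–Stein [15] | population variance proxy | depends on the distribution |
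| Maurer and Pontil [16] | second differences $O(C/n^2)$ | $CK/n$ |
| Self-bounding [17] | self-bounding property | $CK/n$ |
| **Theorems 3.1 and 3.7** | **none** | $CK/(n-m)$ |
| **Lower bound, Theorem 3.13** | | $C\min\{K/(n-m),\sqrt{K/n}\}$ |

*Table 1: Certificates for a batch loss with differences $C/m$, up to absolute constants.*

### Motivation and contributions

Our aim is a certificate that adapts to the data and assumes only bounded differences. The simplest consequence of our results is
$$L(Q)\le \bar L_S(Q)+\widehat C_S(Q)\sqrt{\frac{K}{2n}}+\frac{3CK}{n-m}.$$
Here $\bar L_S$ is the training loss averaged over reshuffles, and $\widehat C_S$ measures only the effect of swapping one *observed* example for another. More precisely, we prove the following.

- An exponential mean over reshuffled batches certifies every loss with bounded differences (Theorem 3.1). The key step is that subsampling satisfies Borell's Gaussian reverse hypercontractive inequality, up to a factor that tends to one for slowly varying functions (Theorem 3.4).
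- A second certificate has the asymptotically optimal constant for every tilt and every ratio $m/n$ (Theorem 3.7).
- For monotone losses, the kl and Catoni bounds extend to the ordinary empirical loss, provided that the test batch is randomly thinned (Theorem 3.11).
- No method beats McDiarmid's rate in general unless $n-m\gg\sqrt{nK}$ (Theorem 3.13). Doing so from random reshuffles takes $\exp(\Theta(mK/n))$ loss evaluations, up to polynomial factors (Theorem 3.13 and Proposition A.1).

Several ingredients have precedents. Reverse hypercontractivity is due to Borell [20]. It is known on all product spaces for the operator that resamples from the *true* distribution [21], whereas our operator uses only the data. Talagrand's control by several points [22] is a classical case in which extra choices give dimension-free concentration. The closest precedent for our use of thinning is the upper-tail inequality of Alon et al. [23] for monotone Lipschitz functions of Bernoulli variables. For additive losses, tilting and reweighting are known to act as variance penalties [24, 25].

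Section 2 fixes notation, and Section 3 contains the certificates and lower bounds. Section 4 gives applications, and Section 5 discusses limitations.

## 2 Preliminaries

### 2.1 Batch-loss framework

**Data distribution.** The dataset $S=(z_1,\dots,z_n)$ consists of i.i.d. draws from an unknown distribution $\mu$ on $\mathcal Z$. In SimCLR, each $z_i$ is a positive pair. Spaces are standard Borel and losses are Borel, so the infima and suprema below are universally measurable.

**Batch loss.** Each weight vector $w$ defines a symmetric function $\varphi_w:\mathcal Z^m\to\mathbb R$, where $m\le n$. These functions are uniformly bounded. The population loss is $L(w)=\mathbb E_{B\sim\mu^m}\varphi_w(B)$. We write $d(B,B')$ for the Hamming distance.

**Definition 2.1 (bounded differences).** A loss has *differences at most $c$* if $|\varphi_w(B)-\varphi_w(B')|\le c$ for every $w$ whenever $d(B,B')=1$. We write $C=mc$.

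**Empirical losses.** When $m$ divides $n$, we write $\widehat L_S(w)$ for the average loss over a fixed partition of $S$ into batches. For $g:\mathcal Z^m\to\mathbb R$, let
$$U_Sg=\binom nm^{-1}\sum_{|I|=m}g(S_I).$$
The *reshuffled loss* and the *tilted loss* are
$$\bar L_S(w)=U_S\varphi_w,\qquad T_\lambda(w)=\frac1\lambda\log U_S\,e^{\lambda\varphi_w},\qquad T_\infty(w)=\max_{|I|=m}\varphi_w(S_I).$$
Thus $\bar L_S$ is the mean of $\widehat L_S$ over random partitions, and $T_\lambda\ge\bar L_S$ by Jensen's inequality.

### 2.2 PAC-Bayes theory

**Notation.** We fix a data-free prior $P$ on the weights and $\delta\in(0,1)$. For a posterior $Q$, expressions such as $L(Q)$ and $T_\lambda(Q)$ denote averages over $w\sim Q$. We write
$$K_Q=\mathrm{KL}(Q\|P)+\log(1/\delta),$$
and $\mathrm{kl}$ for the divergence between two Bernoulli laws.

**PAC-Bayes bounds.** For additive losses in $[0,1]$, the kl bound controls $\mathrm{kl}(\widehat L_S(Q)\|L(Q))$. The linear form of Catoni's bound states that, for each fixed $a>0$, with probability at least $1-\delta$,
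$$L(Q)\le\frac{a\widehat L_S(Q)+K_Q/n}{1-e^{-a}}\quad\text{for all }Q.\tag{1}$$
Both come from the following standard consequence of Markov's inequality and a change of measure [6].

**Lemma 2.2.** *Let $G_w(S)$ be bounded, with $\mathbb E\,e^{G_w(S)}\le1$ for every $w$.*

1. *With probability at least $1-\delta$, we have $\mathbb E_{w\sim Q}G_w(S)\le K_Q$ for all $Q$.*
2. *If $w$ is drawn from a data-dependent $Q_S\ll P$, then $G_w(S)\le\log\frac{dQ_S}{dP}(w)+\log\frac1\delta$ with probability at least $1-\delta$.*

## 3 Risk Certificates for Batch Losses

We first give two certificates under bounded differences. We then treat monotone losses, and finish with lower bounds.

### 3.1 Risk certificates under bounded differences

Throughout this subsection, the loss has differences at most $c=C/m>0$.

#### 3.1.1 First PAC-Bayes certificate

**Theorem 3.1 (Tilted certificate).** *Let $m<n$ and $\lambda>0$. With probability at least $1-\delta$, for all $Q$,*
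$$L(Q)\le T_\lambda(Q)+\frac{e^{\lambda c}}{\lambda}\cdot\frac{mK_Q}{n-m}.$$

**Remark 3.2.** The choice $\lambda=1/c$ gives the remainder $eCK_Q/(n-m)$. For small $\lambda$, the gap $T_\lambda-\bar L_S$ acts as a variance penalty. For asymptotically linear losses, the best $\lambda$ recovers Bernstein's leading term with the true variance (Proposition B.1).

Let $\hat c_S(w)$ be the maximum of $|\varphi_w(S_I)-\varphi_w(S_{I'})|$ over index sets of size $m$ that differ by one swap. Put $\widehat C_S(Q)=m\,(\mathbb E_Q\,\hat c_S(w)^2)^{1/2}$, so that $\widehat C_S(Q)\le C$.

**Corollary 3.3 (Empirical McDiarmid bound).** *Let $m<n$ and $K'_Q=\mathrm{KL}(Q\|P)+\log(2n/\delta)$. With probability at least $1-\delta$, for all $Q$,*
$$L(Q)\le\bar L_S(Q)+\widehat C_S(Q)\sqrt{\frac{K'_Q}{2n}}+\frac{3CK'_Q}{n-m}.$$

We derive both results from a functional inequality. Write $\|g\|_p=(\mathbb E g^p)^{1/p}$ for $p\ne0$, and $\|g\|_0=\exp\mathbb E\log g$. Call a positive function $g$ *$\theta$-stable* if $g(B)\le e^\theta g(B')$ whenever $d(B,B')=1$. Such a function is bounded above and away from zero.

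**Theorem 3.4 (Reverse hypercontractivity for subsampling).** *Let $m<n$, and let $g:\mathcal Z^m\to(0,\infty)$ be symmetric and $\theta$-stable. If $0\le p<1$, $q>0$ and*
$$\frac{p+q}{1-p}\le e^{-\theta}\,\frac{n-m}{m},\tag{2}$$
*then $\|U_Sg\|_{-q}\ge\|g\|_p$.*

As $\theta\to0$, condition (2) becomes $(1+q)/(1-p)\le n/m$. This is Borell's condition for Gaussian variables with correlation $\sqrt{m/n}$. We start with batches of one element.

**Lemma 3.5.** *Theorem 3.4 holds for $m=1$ and $p>0$.*

*Proof.* The variables $Y_j=g(z_j)^p$ lie in a compact interval $\Lambda$ whose endpoints have ratio at most $e^{p\theta}$. On $\Lambda^n$, consider
$$F(y)=\Big(\frac1n\sum_jy_j^{1/p}\Big)^{-q}.$$
The derivative $\partial_1F$ is a negative constant times $y_1^{1/p-1}(\sum_jy_j^{1/p})^{-q-1}$. The logarithmic derivative of this product in $y_1$ has the sign of $(1-p)-(1+q)\pi_1$, where
$$\pi_1=\frac{y_1^{1/p}}{\sum_jy_j^{1/p}}\le\frac1{1+(n-1)e^{-\theta}}\le\frac{1-p}{1+q}.$$
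The last inequality is (2). Hence $F$ is concave in each coordinate separately. Applying Jensen's inequality $n$ times gives $\mathbb EF(Y)\le F(\mathbb EY_1,\dots,\mathbb EY_n)=\|g\|_p^{-q}$. ∎

*Proof of Theorem 3.4.* By continuity and monotonicity of the norms in their exponents, we may assume that $p>0$ and that (2) is an equality. Normalize $\|g\|_p=1$. We use induction on $m$ with $n-m$ fixed, starting from Lemma 3.5.

Let $m\ge2$ and $D=e^{-\theta}(n-m)$. Define $q'>q$ and $t\in(p,1)$ by
$$p+q'=\frac{(1-p)D}{m-1},\qquad t=\frac{p+q'}{1+q'}=\frac{D}{m-1+D}.$$
Since $p+q=(1-p)D/m$, we have
$$q'-q=\frac{p+q'}m,\qquad p+mq=(m-1)q',\qquad t-p=\frac{q'(1-p)}{1+q'}.\tag{3}$$

The function $\gamma(z)=\|g(z,\cdot)\|_p$ is $\theta$-stable and satisfies $\mathbb E\gamma^p=1$. Let $h_i$ be the average of $g(S_I)$ over the sets $I$ containing $i$, so that $U_Sg=\frac1n\sum_ih_i$. Apply the induction hypothesis to $g(z_i,\cdot)$ and the other $n-1$ examples. It gives $\mathbb E[h_i^{-q'}\mid z_i]\le\gamma(z_i)^{-q'}$. Therefore
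$$E_i=\gamma(z_i)^{p+q'}h_i^{-q'}\quad\text{satisfies}\quad\mathbb EE_i\le1.$$

Put $\bar E=\frac1n\sum_iE_i$ and $\Gamma=\frac1n\sum_i\gamma(z_i)^t$. Since $\gamma(z_i)^t=E_i^{1/(1+q')}h_i^{q'/(1+q')}$, Hölder's inequality over $i$ gives $\Gamma^{1+q'}\le\bar E\,(U_Sg)^{q'}$. A second application of Hölder's inequality, now over $S$, gives
$$\mathbb E(U_Sg)^{-q}\le\mathbb E\big[\bar E^{q/q'}\,\Gamma^{-q(1+q')/q'}\big]\le(\mathbb E\,\Gamma^{-r})^{1-q/q'},\qquad r=\frac{q(1+q')}{q'-q}=\frac{mq}t.$$

It remains to show that $\mathbb E\,\Gamma^{-r}\le1$. The function $\gamma^t$ is $t\theta$-stable and has $\|\gamma^t\|_{p/t}=1$. It therefore suffices to check the hypothesis of Lemma 3.5 with exponents $(p/t,r)$. By (3),
$$\frac{p/t+r}{1-p/t}=\frac{p+mq}{t-p}=\frac{(m-1)(1+q')}{1-p}=m-1+D.$$
By convexity of the exponential,
$$(m-1+D)e^{t\theta}\le(m-1+D)(1-t+te^\theta)=m-1+De^\theta=n-1.$$
This is the required hypothesis. ∎

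*Proof of Theorem 3.1.* Apply Theorem 3.4 with $g=e^{\lambda\varphi_w}$, $p=0$ and $q=e^{-\lambda c}(n-m)/m$. It gives
$$\mathbb E\exp\big(q\lambda\,(L(w)-T_\lambda(w))\big)\le1.\tag{4}$$
Lemma 2.2 completes the proof. ∎

For the corollary, we use the usual martingale bound for sampling without replacement [26, 27].

**Lemma 3.6.** *For every $S$, $w$ and $\lambda>0$, and $m<n$,*
$$T_\lambda(w)\le\bar L_S(w)+\frac{\lambda\,\hat c_S(w)^2}8\cdot\frac{m(n-m+1)}n.$$

*Proof.* Put $N=n-m$ and draw the elements of $I$ one at a time. Given the first $k-1$ draws, compare two possible values $i,j$ of the $k$th draw. Couple the remaining draws by exchanging $i$ and $j$. The final sets differ by one swap with probability $N/(n-k)$, and otherwise coincide.

The $k$th Doob increment of $\varphi_w(S_I)$ therefore has conditional range at most $\hat c_S(w)N/(n-k)$. The claim follows from Hoeffding's lemma and
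$$N^2\sum_{j=N}^{n-1}\frac1{j^2}\le N(N+1)\sum_{j=N}^{n-1}\frac1{j(j+1)}=\frac{m(N+1)}n.\qquad∎$$

*Proof of Corollary 3.3.* Apply Theorem 3.1 with $\lambda=1/(cj)$ and confidence $\delta/n$, for $j=1,\dots,n$. Put
$$N=n-m,\qquad\varepsilon=\frac{mK'_Q}N,\qquad V=\frac{\widehat C_S(Q)^2(N+1)}{mn}.$$
By Lemma 3.6 and $je^{1/j}\le j+e-1$, for all $Q$ and $j$,
$$L(Q)-\bar L_S(Q)\le\frac V{8cj}+cj\varepsilon+(e-1)c\varepsilon.$$
Take $j=\max\{1,\lceil c^{-1}\sqrt{V/(8\varepsilon)}\,\rceil\}$, which is at most $n$ because $\widehat C_S(Q)\le C$. The right side is then at most
$$\sqrt{V\varepsilon/2}+ec\varepsilon=\widehat C_S(Q)\sqrt{\frac{(1+1/N)K'_Q}{2n}}+\frac{eCK'_Q}N.$$
Since $\sqrt{1+1/N}\le1+1/(2N)$ and $nK'_Q\ge2$, removing the factor $1+1/N$ costs at most $CK'_Q/(4N)$. Finally, $e+1/4<3$. ∎

#### 3.1.2 Second PAC-Bayes certificate

The factor $e^{\lambda c}$ in Theorem 3.1 is wasteful for strong tilts. Our second certificate has the best possible coefficient for large batches. For $\rho\in(0,1)$ and $\theta\in(0,\infty]$, put
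$$b(x)=\frac1\theta\log(1-\rho+\rho e^{\theta x}),$$
with $b(x)=\max\{x,0\}$ when $\theta=\infty$. Since $b(1)>\rho$, the equation
$$\rho a=1-e^{-a\,b(1)}\tag{5}$$
has a unique positive root $a(\rho,\theta)$, which is continuous in $\rho$.

**Theorem 3.7 (Certificate with the optimal constant).** *Let $m\le n$, $\lambda\in(0,\infty]$ and $\rho\in(0,1)$. With probability at least $1-\delta$, for all $Q$,*
$$L(Q)\le T_\lambda(Q)+\frac{cK_Q}{a(\rho,\lambda c)}+c\,\mathbb E\big(m-\mathrm{Bin}(n,\rho)\big)_+.$$

**Remark 3.8.** For $\rho>m/n$, the last term is at most $C\exp(-n\,\mathrm{kl}(m/n\|\rho))$. For large batches, $\rho$ can therefore be taken close to $m/n$.

For $\lambda=\infty$, equation (5) reads $\rho=(1-e^{-a})/a$. An additive loss in $[0,1]$ has $c=1/m$ and $T_\infty\le(n/m)\widehat L_S$, so in this limit we recover Catoni's bound (1). At the other end, $a(\rho,\theta)\sim\theta(1-\rho)/\rho$ as $\theta\to0$, in agreement with Theorem 3.1.

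The proof keeps each example independently and then corrects for the random batch size. Let $\varnothing$ be a blank symbol, and let $J\subseteq\{1,\dots,n\}$ contain each index independently with probability $\rho$. Write $S^J$ for $S$ with the entries outside $J$ replaced by $\varnothing$.

For a bounded function $H$ on $(\mathcal Z\cup\{\varnothing\})^n$, an *increment* is the change in $H$ when one blank is replaced by an example. Define
$$\widetilde H(S)=\frac1\theta\log\mathbb E_J\,e^{\theta H(S^J)}.$$
When $\theta=\infty$, this means the maximum over all subsets $J$, and we also allow $\rho=1$.

**Lemma 3.9 (tensorization).** *Suppose that the increments of $H$ lie in a closed interval $\Lambda$. Suppose that $a>0$ and $\psi$ satisfy*
$$\log\mathbb E\,e^{-a\,b(X)}\le\psi-a\rho\,\mathbb EX$$
*for every bounded random variable $X$ with values in $\Lambda$. Then*
$$\mathbb E\,e^{-a\widetilde H(S)}\le\exp\big(n\psi-a\,\mathbb EH(S^J)\big).$$

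*Proof.* We use induction on $n$, the case $n=0$ being trivial. The map $H\mapsto\widetilde H$ is monotone, convex, and commutes with adding constants.

Fix $z_1,\dots,z_{n-1}$, and let $G(y)$ be the transform of $H(\cdot,y)$ in the first $n-1$ coordinates. Then $X=G(z_n)-G(\varnothing)$ lies in $\Lambda$, and $\widetilde H(S)=G(\varnothing)+b(X)$. With $\mu_\rho=(1-\rho)\delta_\varnothing+\rho\mu$, the hypothesis gives
$$\mathbb E_{z_n}e^{-a\widetilde H(S)}\le\exp\Big(\psi-a\int G\,d\mu_\rho\Big).$$
By convexity, $\int G\,d\mu_\rho\ge\widetilde{H'}(z_1,\dots,z_{n-1})$, where $H'=\int H(\cdot,y)\,d\mu_\rho(y)$. The increments of $H'$ lie in $\Lambda$, so the induction hypothesis applies to it. ∎

**Lemma 3.10.** *If $a=a(\rho,\theta)$, then $e^{-a\,b(x)}\le1-a\rho x$ for all $x\le1$.*

*Proof.* Put $F(x)=e^{-a\,b(x)}$. By (5), $F$ meets the line $1-a\rho x$ at $0$ and at $1$. If $\theta=\infty$, then $F$ is convex on $[0,1]$ and equals $1$ for $x\le0$, which proves the claim.

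Let $\theta<\infty$. The line is then tangent to $F$ at $0$. The second derivative $F''(x)$ has the sign of
$$\Big(1+\frac a\theta\Big)\frac{\rho e^{\theta x}}{1-\rho+\rho e^{\theta x}}-1.$$
Hence $F$ is concave up to some point $x_0$ and strictly convex afterwards. We have $x_0>0$, since otherwise $F(1)$ would lie strictly above the tangent. Concavity proves the claim for $x\le x_0$. If $x_0<1$, convexity extends it from the endpoints to all of $[x_0,1]$. ∎

*Proof of Theorem 3.7.* Fix $w$ and rescale so that $c=1$ and $\theta=\lambda$. Let $y\in(\mathcal Z\cup\{\varnothing\})^n$ have $k$ non-blank entries, forming the list $B$. Define $H(y)$ as follows.

- If $k\ge m$, it is the tilted loss $T_\lambda$ computed on the dataset $B$.
- If $k<m$, it is the infimum of $\varphi_w$ over all completions of $B$ to a batch.

All increments of $H$ are at most $1$. For $k<m$, this follows directly from bounded differences. For $k\ge m$, take a uniform sub-batch containing the new example, and swap that example for a uniform unused element of $B$. The result is a uniform sub-batch of $B$, and its loss differs by at most $1$.

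Next, $\widetilde H(S)\le T_\lambda(w)$. Given $|J|=k\ge m$, a uniform $m$-subset of $J$ is uniform in $\{1,\dots,n\}$. Given $|J|=k<m$, a uniform $m$-superset $I$ of $J$ is also uniform, and $H(S^J)\le\varphi_w(S_I)$.

Finally, the expectation of $H(S^J)$ given $|J|=k$ is at least $L(w)-(m-k)_+$. This follows from Jensen's inequality for $k\ge m$, and from bounded differences for $k<m$.

By Lemma 3.10, Lemma 3.9 applies with $\Lambda=(-\infty,1]$ and $\psi=0$. Hence
$$\mathbb E\exp\Big(a\big[L(w)-T_\lambda(w)-\mathbb E(m-|J|)_+\big]\Big)\le1,$$
and Lemma 2.2 completes the proof. ∎

### 3.2 A kl certificate for monotone losses

For contrastive losses, adding negatives can only increase the total loss. This property removes the need to reshuffle. Suppose that a symmetric total loss $\Phi_w$ is defined on batches of every size up to $m$, that $\varphi_w=\Phi_w/m$ on full batches, and that
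$$0\le\Phi_w(B,z)-\Phi_w(B)\le C\qquad\text{whenever }|B|<m.\tag{6}$$
For $\rho\in(0,1]$, let $B^\rho$ be a fresh batch of size $m$ in which each example is kept with probability $\rho$. Define
$$L^{(\rho)}(w)=\frac1m\,\mathbb E\,\Phi_w(B^\rho),\qquad\kappa_\rho(\varepsilon)=\max\{\rho v-u:\ u,v\in[0,1],\ \mathrm{kl}(u\|v)\le\varepsilon\}.$$

**Theorem 3.11 (kl–McDiarmid bound).** *Assume (6), and let $m$ divide $n$. Each of the following holds with probability at least $1-\delta$, for all $Q$.*

1. *For fixed $\rho\in(0,1]$,*
$$L^{(\rho)}(Q)\le\widehat L_S(Q)+C\,\kappa_\rho\Big(\frac{K_Q+1+2\log(\mathrm{KL}(Q\|P)+3)}n\Big).$$
2. *For fixed $a>0$ and $\rho=(1-e^{-a})/a$,*
$$L^{(\rho)}(Q)\le\widehat L_S(Q)+\frac{CK_Q}{an}.$$

**Remark 3.12.** Pinsker's inequality gives $\kappa_1(\varepsilon)\le\sqrt{\varepsilon/2}$, so $\rho=1$ yields McDiarmid's bound. For an additive loss in $[0,1]$, we have $L^{(\rho)}=\rho L$. Part 1 is then a supporting half-plane of the kl region, and part 2 is exactly (1). Catoni's bound thus holds for all losses satisfying (6), once its factor $(1-e^{-a})/a$ is applied to the batch size instead of the loss.

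*Proof.* Let $H$ be $1/C$ times the sum of $\Phi_w$ over the batches of the fixed partition, ignoring blanks. Take $\theta=\infty$ and $\Lambda=[0,1]$. By monotonicity,
$$\widetilde H(S)=n\widehat L_S(w)/C,\qquad\mathbb EH(S^J)=nL^{(\rho)}(w)/C.$$
If $X\in[0,1]$ has mean $v$, then
$$\log\mathbb E\,e^{-aX}\le\log(1-v+ve^{-a})=\max_u\{-au-\mathrm{kl}(u\|v)\}.\tag{7}$$
When $a\rho=1-e^{-a}$, the middle term is at most $-a\rho v$. Lemma 3.9 with $\psi=0$ and Lemma 2.2 then give part 2.

For part 1, note that $\kappa_\rho$ is concave, because $\mathrm{kl}$ is jointly convex. It increases to $\rho$ without reaching it, so at each $\varepsilon>0$ it has a positive supergradient $1/a$. By (7), Lemma 3.9 applies with
$$\psi=\sup_{\varepsilon'\ge0}\{a\kappa_\rho(\varepsilon')-\varepsilon'\}=a\kappa_\rho(\varepsilon)-\varepsilon.$$
For $k=0,1,\dots$, take $\delta_k=\delta/((k+1)(k+2))$ and $\varepsilon_k=(k+\log(1/\delta_k))/n$. By Lemma 2.2, with probability at least $1-\delta_k$, every $Q$ with $\mathrm{KL}(Q\|P)\le k$ satisfies
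$$L^{(\rho)}(Q)-\widehat L_S(Q)\le C\kappa_\rho(\varepsilon_k).$$
Take a union bound over $k$ and choose $k=\lceil\mathrm{KL}(Q\|P)\rceil$. ∎

### 3.3 Lower bounds

The lower bounds already hold for a single fixed model, where $K_Q=K=\log(1/\delta)$. A *valid certificate* for a loss $\varphi$ is any function $\mathsf C(S)$, possibly randomized, such that $\mathbb P_\mu(\mathsf C(S)<L_\mu)\le\delta$ for every $\mu$. It may use full knowledge of $\varphi$.

**Theorem 3.13 (Optimality).** *Let $\mathcal Z=\{0,1\}$, $m\le n$ and $6\le K\le n$. In each part, the loss is nonnegative and has differences at most $c=C/m$.*

1. *(Spare samples.) There are a loss and a distribution under which, for every valid certificate, with probability at least $1/4$, all sub-batches have zero loss and*
$$\mathsf C(S)\ge\frac C{128}\min\Big\{\frac K{n-m},\sqrt{\frac Kn}\Big\}.$$
2. *(Reshuffling.) There are a loss bounded by $C$ and a distribution under which a batch has nonzero loss with probability at most $e^{-mK/(64n)}$. Yet every valid certificate is at least $\frac C{12}\sqrt{K/n}$ with probability at least $3/4$.*
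3. *(Constant.) Fix $\theta\in(0,\infty]$, $\rho\in(0,1)$ and $A<1/a(\rho,\theta)$. Suppose that $m/n\to\rho$, $K\to\infty$ and $K/n\to0$. For all large $n$, there are a loss and a distribution with $\mathbb P(L>T_{\theta/c}+AcK)>\delta$.*

**Remark 3.14.** Part 1 matches the smaller of Theorem 3.1 and McDiarmid's bound, up to an absolute constant. Part 3 shows that the coefficient in Theorem 3.7 cannot be improved.

Part 2 refutes the direct combination of McDiarmid's inequality with the kl, Catoni or Bernstein bounds. Take $n=2m$ and $K=\sqrt n$. With high probability, $\widehat L_S=0$ and the mean and variance over all reshuffles are superpolynomially small. Such bounds would give a certificate of order $Cn^{-1/2}$, whereas order $Cn^{-1/4}$ is necessary.

More generally, consider a valid certificate that reads at most $\frac12e^{mK/(64n)}$ batches, with indices chosen independently of the data. With probability at least $1/4$, it sees only zero losses and still returns at least $\frac C{12}\sqrt{K/n}$.

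The first two parts use the standard two-point argument.

**Lemma 3.15.** *If $K\ge6$ and $n\,\mathrm{KL}(\mu_0\|\mu_1)\le K/8$, then every valid certificate satisfies $\mathbb P_{\mu_0}(\mathsf C(S)\ge L_{\mu_1})\ge3/4$.*

*Proof.* Let $x$ and $y$ be the probabilities of $\{\mathsf C(S)<L_{\mu_1}\}$ under $\mu_0$ and $\mu_1$. Then $y\le e^{-K}$, and data processing gives $xK-\log2\le\mathrm{kl}(x\|y)\le K/8$. Hence $x\le1/4$. ∎

*Proof of Theorem 3.13.* Write $\Sigma(B)$ for the number of ones in $B$.

*Part 1.* Put $N=n-m$ and $x=\min\{Kn/N,\sqrt{Kn}\}$, with $1/0=\infty$. For an integer $t\ge0$ and $u>0$ with $t+u\le n/2$, take
$$\varphi(B)=c(\Sigma(B)-t)_+,\qquad\mu_0=\mathrm{Ber}(t/n),\qquad\mu_1=\mathrm{Ber}((t+u)/n).$$
Bounding KL by $\chi^2$ and using Jensen's inequality, we get
$$n\,\mathrm{KL}(\mu_0\|\mu_1)\le\frac{2u^2}{t+u},\qquad L_{\mu_1}\ge\frac{c(mu-Nt)}n.$$
An integer mean of a binomial law is also a median. Hence, under $\mu_0$, all sub-batches have zero loss with probability at least $1/2$. By Lemma 3.15, it suffices to arrange $2u^2/(t+u)\le K/8$ and $L_{\mu_1}\ge Cx/(128n)$.

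If $x<48$, take $t=0$ and $u=K/16$. Both requirements hold, since $u\ge3/8>x/128$.

If $x\ge48$, take $u=x/48$, $y=\min\{mu/(2N),n/4\}$ and $t=\lfloor y\rfloor$. Then $\max\{y,u\}\le t+u\le n/2$ and $L_{\mu_1}\ge Cx/(96n)$. If $y=n/4$, then $2u^2/(t+u)\le8u^2/n\le K/8$. Otherwise $t+u\ge(2y+u)/3=nu/(3N)$, so $2u^2/(t+u)\le6uN/n\le K/8$.

*Part 2.* Let $u=\sqrt{K/(128n)}$ and take
$$\varphi(B)=C\big(\Sigma(B)/m-\tfrac12-u\big)_+,\qquad\mu_0=\mathrm{Ber}(\tfrac12),\qquad\mu_1=\mathrm{Ber}(\tfrac12+2u).$$
Then $n\,\mathrm{KL}(\mu_0\|\mu_1)=-\frac n2\log(1-16u^2)\le K/8$ and $L_{\mu_1}\ge Cu$, so Lemma 3.15 applies. Hoeffding's inequality gives $\mathbb P_{\mu_0}(\varphi>0)\le e^{-2mu^2}$.

*Part 3.* Write $a=a(\rho,\theta)$ and $u=e^{-a\,b(1)}$. By (5),
$$h:=1-u+u\log u=a(\rho-u\,b(1))>0.$$
Choose $\eta\in(0,1)$ with $(1-\eta)/a>A$. Put $x=(1-\eta)K/h$ and $j=\lfloor ux\rfloor$, and take $\varphi=c\,\Sigma$ and $\mu=\mathrm{Ber}(x/n)$. Since $x\to\infty$ and $x=o(n)$, Stirling's formula gives
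$$\mathbb P(\Sigma(S)=j)=e^{-xh+o(x)}>e^{-K}$$
for large $n$. On this event, $\Sigma(S_I)$ is hypergeometric for uniform $I$. Its moment generating function is at most that of $\mathrm{Bin}(j,m/n)$ [12, Theorem 4]. Therefore $T_{\theta/c}\le cj(b(1)+o(1))$, which is also immediate for $\theta=\infty$. Since $L=cxm/n$,
$$L-T_{\theta/c}\ge cx\big(\rho-u\,b(1)-o(1)\big)=\frac{cK(1-\eta-o(1))}a>AcK.\qquad∎$$

## 4 Applications

This section derives consequences for specific losses. We report no experiments.

**SimCLR loss.** Let $z_i=(x_i,x_i^+)$ and $s(x,x')=\exp(f_w(x)^\top f_w(x')/\tau)$, where $f_w$ has unit norm. The total loss used in [1] is the average of
$$\sum_i\log\Big(1+\sum_{j\ne i}r_{ij}\Big),\qquad r_{ij}=\frac{s(x_i,x_j)}{s(x_i,x_i^+)},$$
and the same expression with the views exchanged. It is shown in [1] that Definition 2.1 holds with $C=\frac4\tau+(m-1)\log\frac{m-1+e^{2/\tau}}m$. Corollary 3.3 moves this constant from order $n^{-1/2}$ to order $1/(n-m)$.

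The loss is also monotone. Suppose that we add a pair to a batch of $k$ pairs. The new term is at most $\log(1+ke^{2/\tau})$, and each old term increases by at most $\log(1+e^{2/\tau}/k)$. So (6) holds with
$$C_\tau=\log(1+me^{2/\tau})+m\log(1+e^{2/\tau}/m).$$
Under thinning, each anchor survives with probability $\rho$ and keeps an expected fraction $\rho$ of $\sum_jr_{ij}$. Since $\log(1+\xi r)\ge\xi\log(1+r)$ for $\xi\in[0,1]$, we have $L^{(\rho)}\ge\rho^2L$. Theorem 3.11 thus gives a Catoni bound for SimCLR: with probability at least $1-\delta$, for all $Q$,
$$L(Q)\le\Big(\frac a{1-e^{-a}}\Big)^2\Big(\widehat L_S(Q)+\frac{C_\tau K_Q}{an}\Big).$$

**Top-1 retrieval.** Let $\Phi_w(B)$ be the least number of pairs that must be deleted from $B$ so that every remaining anchor ranks its positive above all remaining negatives. It satisfies (6) with $C=1$, and it is at most the number of anchors that err in $B$. Let $\widehat{\mathrm{err}}_S$ be the in-batch top-1 training error. With $\rho=(1-e^{-a})/a$ and probability at least $1-\delta$, for all $Q$,
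$$\frac{\mathbb E_{w\sim Q}\,\mathbb E\,\Phi_w(B^\rho)}{\rho m}\le\frac{a\,\widehat{\mathrm{err}}_S(Q)+K_Q/n}{1-e^{-a}}.$$
The complexity term does not involve the batch size, the temperature or the dimension. The bound also covers full-batch training.

**Arbitrary batch constraints.** Let $\mathcal A_w\subseteq\mathcal Z^m$ be any nonempty symmetric set. An example is the set of batches on which the variance penalty of VICReg vanishes. Apply Theorem 3.1 to $\varphi_w=d(\cdot,\mathcal A_w)$ with $c=\lambda=1$. With probability at least $1-\delta$, every $Q$ supported on weights for which all sub-batches of $S$ lie in $\mathcal A_w$ satisfies
$$\mathbb E_{w\sim Q}\,\mathbb E_{B\sim\mu^m}\,d(B,\mathcal A_w)\le\frac{e\,mK_Q}{n-m}.$$
For $n=2m$, a fresh batch meets the constraint after $eK_Q$ replacements on average, however large $m$ is. McDiarmid's inequality gives order $\sqrt{mK_Q}$.

**Losses with large worst-case differences.** Barlow Twins divides by batch standard deviations, so it is very sensitive near degenerate batches. For any bounded loss and any $c>0$, consider its Lipschitz envelope [28],
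$$\varphi^c_w(B)=\sup_{B'}\{\varphi_w(B')-c\,d(B,B')\}.$$
It dominates $\varphi_w$ and has differences at most $c$. Theorems 3.1 and 3.7 therefore hold for *every* bounded batch loss when $T_\lambda$ is computed from $\varphi^c_w$. The envelope equals the loss at each batch from which $k$ replacements raise the loss by at most $ck$, for all $k$.

## 5 Discussion and Future Work

Bounded differences alone permit fast-rate certificates. In general, the data must be reshuffled and must exceed one batch by more than about $\sqrt{nK}$ examples. For monotone losses, thinning the test batch replaces both requirements.

**Bounding techniques.** Theorem 3.1 holds without a correction term for every $m<n$, and its coefficient is optimal as $\lambda c\to0$. Theorem 3.7 has the optimal coefficient for every tilt but carries a binomial correction. We do not know whether it remains true with $\rho=m/n$ and no correction.

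**Computation.** Theorem 3.11 needs only the usual training loss. The tilted loss, in contrast, averages over exponentially many batches. Proposition A.1 matches the exponent of the lower bound up to a constant, but its polynomial factor is impractical. Efficient upper bounds on $T_\lambda$ for particular losses would be useful.

**Scope.** Our certificates concern the pretraining objective. They can be inserted into bounds that control downstream risk by the population loss, such as the one in [1], but they do not tighten that second step.

## References

1. A. van Elst and D. Ghoshdastidar. Tight PAC-Bayesian risk certificates for contrastive learning. arXiv preprint, December 2024.
2. T. Chen, S. Kornblith, M. Norouzi and G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.
3. J. Zbontar, L. Jing, I. Misra, Y. LeCun and S. Deny. Barlow Twins: self-supervised learning via redundancy reduction. *ICML*, 2021.
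4. A. Bardes, J. Ponce and Y. LeCun. VICReg: variance-invariance-covariance regularization for self-supervised learning. *ICLR*, 2022.
5. M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 2002.
6. O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
7. I. Tolstikhin and Y. Seldin. PAC-Bayes-empirical-Bernstein inequality. *NeurIPS*, 2013.
8. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
9. K. Nozawa, P. Germain and B. Guedj. PAC-Bayesian contrastive unsupervised representation learning. *UAI*, 2020.
10. L. Lin and S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538.
11. N. M. Hieu and A. Ledent. Generalization analysis for supervised contrastive representation learning under non-IID settings. *ICML*, 2025.
12. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
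13. L. Ralaivola, M. Szafranski and G. Stempfel. Chromatic PAC-Bayes bounds for non-IID data. *JMLR*, 2010.
14. T. Peel, S. Anthoine and L. Ralaivola. Empirical Bernstein inequalities for U-statistics. *NeurIPS*, 2010.
15. I. Kuzborskij and C. Szepesvári. Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931.
16. A. Maurer and M. Pontil. Empirical bounds for functions with weak interactions. *COLT*, 2018.
17. S. Boucheron, G. Lugosi and P. Massart. On concentration of self-bounding functions. *Electron. J. Probab.*, 2009.
18. J. Birrell. A generalized McDiarmid inequality: non-uniform unbounded differences and sample reuse. arXiv:2610.17159.
19. M. Austern and V. Syrgkanis. Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.
20. C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
21. E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *GAFA*, 2013.
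22. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
23. N. Alon, N. Gravin, T. Pollner, A. Rubinstein, H. Wang, S. M. Weinberg and Q. Zhang. A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions. *ITCS*, 2025.
24. T. Li, A. Beirami, M. Sanjabi and V. Smith. Tilted empirical risk minimization. *ICLR*, 2021.
25. J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 2019.
26. R. Serfling. Probability inequalities for the sum in sampling without replacement. *Ann. Statist.*, 1974.
27. R. El-Yaniv and D. Pechyony. Transductive Rademacher complexity and its applications. *JAIR*, 2009.
28. E. J. McShane. Extension of range of functions. *Bull. AMS*, 1934.
29. J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.

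## Appendix A. Certificates from Finitely Many Reshuffles

The following result concerns one model drawn from the posterior. A fixed model is the case in which $Q_S=P$ is a point mass.

**Proposition A.1.** *Suppose that the loss has differences at most $c$, and let $n\ge10m$, $\delta\le1/e$ and $0<\lambda\le1/c$. Draw $w\sim Q_S$ and put*
$$K=\Big(\log\frac{dQ_S}{dP}(w)\Big)_++\log\frac1\delta,\qquad\varepsilon=\frac{mK}{n-m},\qquad R=\lceil2Kn^4e^{9\varepsilon}\rceil.$$
*Let $\varphi_1,\dots,\varphi_R$ be the losses of $w$ on independent uniform sub-batches of $S$. With probability at least $1-4\delta$,*
$$L(w)\le\frac1\lambda\log\Big(\frac1R\sum_{r=1}^Re^{\lambda\varphi_r}\Big)+\frac{15\varepsilon}\lambda.$$

*Proof.* Let $t_w$ be a population quantile satisfying $\mathbb P(\varphi_w\ge t_w)\ge1/n\ge\mathbb P(\varphi_w>t_w)$. The truncated loss $\chi_w=\min\{\varphi_w,t_w\}$ has differences at most $c$. The oscillation of $\varphi_w$ is at most $cm$, so
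$$L(w)\le\mathbb E\chi_w+cm/n\le\mathbb E\chi_w+\varepsilon/\lambda.$$
We now exclude four events, each of probability at most $\delta$.

First, apply Theorem 3.4 to $g=e^{(\chi_w-t_w)/c}\le1$, with $\theta=1$, $p=1/2$ and $q=(n-m)/(3em)$. Condition (2) holds because $n\ge10m$. Since $\|g\|_{1/2}\ge n^{-2}$, the second part of Lemma 2.2 gives
$$U_Sg\ge n^{-2}e^{-K/q}\ge u:=n^{-2}e^{-9\varepsilon}.$$

Second, this implies that at least a fraction $u/2$ of the sub-batches have $g\ge u/2$. One of them is sampled, except with probability $e^{-Ru/2}\le\delta$. Hence $t_w\le\max_r\varphi_r+c\log R$. With $\lambda'=\lambda/8$ and $M=(\frac1R\sum_re^{\lambda\varphi_r})^{1/8}$, we obtain $e^{\lambda't_w}\le R^{1/4}M$.

Third, apply Hoeffding's inequality conditionally on $(S,w)$, followed by Jensen's inequality:
$$U_Se^{\lambda'\chi_w}\le\frac1R\sum_re^{\lambda'\varphi_r}+e^{\lambda't_w}\sqrt{\frac K{2R}}\le M\big(1+R^{-1/4}\sqrt{K/2}\big)\le M(1+0.6\varepsilon).$$

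Fourth, apply (4) to $\chi_w$ with parameter $\lambda'$. The second part of Lemma 2.2 gives
$$\mathbb E\chi_w\le\frac1{\lambda'}\log U_Se^{\lambda'\chi_w}+\frac{e^{1/8}\varepsilon}{\lambda'}.$$
The claim follows because $8(0.6+e^{1/8})+1<15$. ∎

## Appendix B. The Bernstein Constant

**Proposition B.1.** *Fix $\mu$, $C$ and $K=\log(1/\delta)$, and let $m/n\to\rho\in(0,1)$ as $n\to\infty$. Suppose that the losses $\varphi_n$ have differences at most $C/m$ and satisfy*
$$\varphi_n(B)=L_n+\frac1m\sum_{z\in B}h(z)+r_n(B).$$
*Here $h$ is bounded and centered with variance $\sigma^2>0$, and $m\,\mathbb Er_n^2\to0$. For a suitable deterministic sequence $\lambda$, the certificate of Theorem 3.1 equals*
$$\bar L_S+(1+o_{\mathbb P}(1))\,\sigma\sqrt{2K/n}.$$

*Proof.* Take $\lambda=t\sqrt m$ with $t>0$ fixed, so that $\lambda c\to0$. Let $W=\sqrt m\,(\varphi_n(S_I)-\bar L_S)$ for uniform $I$.

The contribution of $r_n$ to $W$ has conditional second moment at most $m\,U_Sr_n^2$, which tends to zero in probability. By the central limit theorem for sampling without replacement [29], the law of $W$ given $S$ converges in probability to $\mathcal N(0,(1-\rho)\sigma^2)$.

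Lemma 3.6 gives $\mathbb E_Ie^{2tW}\le e^{t^2C^2/2}$, so $e^{tW}$ is uniformly integrable. Thus $\log\mathbb E_Ie^{tW}\to t^2(1-\rho)\sigma^2/2$ in probability. The excess of the certificate over $\bar L_S$, multiplied by $\sqrt m$, therefore converges in probability to
$$\frac{t(1-\rho)\sigma^2}2+\frac{\rho K}{(1-\rho)t}.$$
At $t=\sqrt{2\rho K}/((1-\rho)\sigma)$, this equals $\sigma\sqrt{2\rho K}$. Dividing by $\sqrt m\sim\sqrt{\rho n}$ proves the claim. ∎
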